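# How Much Land Does a Turbine Need? Area Inequalities and Optimal Lattices for the EndoWake Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the EndoWake model of wind farm layout, a wake fades along its axis for two reasons: the wind recovers, and the deficit spreads sideways. We ask whether a large farm can profit from the spreading. Call the *equivalent spacing* of a turbine the spacing of an infinite line of turbines that, without spreading, would see the same wind. We prove that on a periodic site the equivalent spacings of any feasible layout sum to at most the number of cells. This holds for every spreading coefficient up to 1/2 and every recovery rate of at least 0.101, and equality is attained without spreading. For sufficiently weak spreading, a north–south wind rose and a range of turbine densities, we determine all optimal layouts on arbitrarily large periodic sites: they are skew lattices. For the published calibration we determine the maximum power density of a large farm within 6.2%, whereas the root bound of the band inequalities exceeds it by at least 43%. A finite version gives new valid inequalities and improves the published bound for a $40\times40$ instance without a solver.

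**Keywords:** Discrete optimization; wind farm layout; valid inequalities; power density; optimal lattices.

## 1 Introduction

Wind farm layout optimization chooses turbine positions that maximize production when each machine slows the air behind it. Fischetti and Fischetti (2026a) proposed EndoWake, in which the wind speed is propagated across a grid by linear constraints. Their band inequalities, and the tile relaxation that followed (Fischetti and Fischetti, 2026b), bound the power of a strip of cells by deleting all turbines outside it. Any deficit that drifts out of a strip is thereby forgotten.

The model itself does not forget it, because spreading only moves a deficit sideways. This raises a question. Spreading weakens every wake on its axis and sends the remainder into a farm whose cells are mostly empty. Can a well-designed layout exploit this, and fit more turbines at a given wind speed than it could if wakes did not spread?

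The answer is no, over a parameter range that contains all five calibrations of Fischetti and Fischetti (2026a). We obtain four results.

- *Area inequalities.* The logarithm of the deficit obeys a balance law. On any rectangle it gives closed-form valid inequalities linking power, turbine count and area (Proposition 1).
- *Spreading does not help.* On a periodic site the balance law has a sharp form, independent of the power curve. At a given wind speed, the densest packing of turbines is obtained without spreading (Proposition 2 and Corollary 1).
- *Exactly optimal layouts at every size.* Under weak spreading and a north–south rose, the optimal layouts are lattices in which adjacent columns are offset by the smallest distance allowed (Proposition 3).
- *Certificates for large farms.* With the calibrated parameters, the maximum power density lies between 8.9 and 9.5 W/m². Bands miss it by at least 43%. Over all parameters, tiles of any fixed width can be weaker than our bound by an unbounded factor (Propositions 4–6).

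These are statements about EndoWake, with axial winds and cells of one rotor diameter. We make no claim about the atmosphere.

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 prove the finite and periodic inequalities, and Section 6 derives the optimal lattices. Section 7 evaluates the bounds, and Section 8 lists what remains open.

## 2 Related work

The closest results are the two relaxations just mentioned. Branch-and-check with band inequalities closes grids up to $10\times10$, and leaves a gap of 27.4% on a $40\times40$ grid with 100 turbines. The Dantzig–Wolfe method enumerates the layouts of strips of width four, and closes $16\times16$ with about 19 million columns. We know of no earlier bound for EndoWake that accounts for the deficit exchanged between all strips, and of no family of provably optimal layouts of unbounded size.

Limits on the power density of large farms have been derived from horizontally averaged flow models (Nishino, 2016; Luzzatto-Fegiz and Caulfield, 2017). Bossuyt et al. (2018) point out that averaged models do not resolve the layout, so it is unclear whether their predictions bound every arrangement. Their wind tunnel experiments favor close, slightly staggered pairs of rows separated by long gaps, which resemble the lattices of Section 6. That wake mixing dissipates usable energy is well known for tidal turbines (Garrett and Cummins, 2007).

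Our tools are classical. Lemma 2 is the Jensen inequality behind the spectral radius bounds of Friedland and Karlin (1975) and Donsker and Varadhan (1975). The idea that spacings should average to the area per turbine comes from the return-time lemma of Kac (1947). Section 6 counts defects as in the Peierls condition of Pirogov and Sinai (1975). These tools do not give the sharp inequality directly, because a turbine destroys the double stochasticity of the propagation. The main new step is a local reweighting that compensates for this.

## 3 The model, and the equivalent spacing of a turbine

**The wind field.** We describe a north wind; the other axial directions follow by rotation. A cell $c=(t,j)$ lies in row $t$ and column $j$. Its downwind neighbor is $c^+=(t+1,j)$, and we write $c+i=(t,j+i)$. Speeds are measured in units of the free stream, so that the speed at $c$ is $1-d_c$, where $d_c$ is the *deficit*.

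The parameters are the spreading coefficient $\alpha$, the recovery rate $\gamma$, and the fraction $\rho$ of the speed that survives a rotor. Put
$$a=\alpha/2,\qquad (K_{-1},K_0,K_1)=(a,\,1-\alpha,\,a),\qquad q=1-\gamma,\qquad \lambda=-\ln q .$$
EndoWake also allows a weight on second neighbors. It is zero in the five calibrations, and we omit it. We assume $0\le\rho<q<1$ and $0\le\alpha\le1/2$.

With $(Kd)_c=\sum_iK_id_{c+i}$, the EndoWake field of a layout $X$ satisfies
$$
d_{c^+}=\begin{cases}q(Kd)_c, & c\notin X,\\ \max\{q(Kd)_c,\ 1-\rho+\rho d_c\}, & c\in X.\end{cases}\tag{1}
$$
If $\rho\le qK_0$, the second term attains the maximum, since the first is at most $qK_0d_c+q\alpha$ and $d_c\le1$.

On a finite grid, $d=0$ on the first row and outside the grid. A *periodic site* is a torus $\mathcal T=\mathbb Z_m\times\mathbb Z_n$ with $m,n\ge3$. There (1) is a contraction of $[0,1]^{\mathcal T}$ with factor $q$ in the maximum norm, and $d$ is its fixed point.

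**Layouts.** A layout is *separated* if its turbines are at least three cells apart. Equivalently, the $3\times3$ windows centered at them are disjoint. Its power is
$$E(X)=\sum_{u\in X}P(1-d_u),$$
where the power curve $P\ge0$ is non-decreasing and $P(1)=1$. Under a wind rose we average over the directions. For an integer $L\ge9$, the $2L$ *skew lattices of period $L$* are
$$\{(t,j):\ t\equiv\pm3j+b \pmod L\},\qquad b\in\mathbb Z_L .$$
They are separated and have density $1/L$.

**Equivalent spacing.** Let $\alpha=0$ and place a turbine every $L$ cells of a column. Each sees the deficit that solves $d=q^{L-1}(1-\rho+\rho d)$, that is, the speed
$$v(L)=\frac{1-q^{L-1}}{1-\rho q^{L-1}} .$$
We invert this relation. For any $\alpha$ and any layout, the *equivalent spacing* of a turbine $u$ with $d_u>0$ is the real number
$$\tau_u=1+\frac1\lambda\ln\frac{1-\rho+\rho d_u}{d_u}\ \ge 1 .$$
The turbine sees the speed $v(\tau_u)$ and produces $\phi(\tau_u)$, where $\phi=P\circ v$.

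Let $u^-$ be the previous turbine in the column of $u$, at distance $g_u$. If $\alpha=0$, then $d_u=q^{g_u-1}(1-\rho+\rho d_{u^-})$, and hence
$$\tau_u=g_u+\frac1\lambda\ln\frac{1-\rho+\rho d_u}{1-\rho+\rho d_{u^-}} .\tag{2}$$
On a torus without spreading, the equivalent spacings in each nonempty column therefore sum to $m$.

**Lemma 1 (Tangents of the cubic curve).** *Let $P(w)=w^3$. Then $\phi$ is first strictly convex and then strictly concave, and the concave part contains every $\tau$ with $v(\tau)\ge2/3$. A tangent taken in the concave part and positive at $\tau=1$ lies above $\phi$ and touches it only once. This applies to the tangent at any $L>1$ with $L\phi'(L)\le\phi(L)$.*

*Proof.* With $d=1-v(\tau)$, which decreases in $\tau$,
$$\phi'(\tau)=\frac{3\lambda}{1-\rho}\,d(1-d)^2(1-\rho+\rho d).$$
This is strictly log-concave in $d$, vanishes at $d=0$ and $d=1$, and increases for $d\le1/3$. The first claim follows. On the convex part, the tangent minus $\phi$ is concave and positive at both ends, since $\phi(1)=0$. This gives the second claim.

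Finally, a point $L>1$ of the convex part has $\phi(L)\le(L-1)\phi'(L)<L\phi'(L)$. So if $L\phi'(L)\le\phi(L)$, then $L$ lies in the concave part, and its tangent has the value $\phi(L)-(L-1)\phi'(L)>0$ at $\tau=1$. ∎

## 4 Area inequalities on a finite site

The idea is to follow the sum of $\ln d_c$ along a row. Recovery lowers it by $\lambda$ per cell, and a turbine $u$ raises it by $\lambda\tau_u$. Spreading can only raise it, because the logarithm is concave. Since deficits are bounded, the turbines cannot add much more than recovery removes. The following lemma is the one-cell form of this argument.

**Lemma 2 (One step).** *Let $f_{-1},f_0,f_1\ge0$ have sum $\pi>0$, and let $K_id_{c+i}>0$ whenever $f_i>0$. Then*
$$\pi\ln d_{c^+}\ \ge\ \sum_if_i\ln d_{c+i}-\pi\lambda-\sum_if_i\ln\frac{f_i}{\pi K_i},\tag{3}$$
*where the sums run over the indices with $f_i>0$.*

*Proof.* By (1), $d_{c^+}\ge q\sum_i(f_i/\pi)(\pi K_id_{c+i}/f_i)$. Take logarithms and apply Jensen's inequality. ∎

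We call $\pi$ the *mass* of the step at $c$, and the last sum in (3) its *cost*.

Fix a rectangle $R$ of $m$ rows and $n$ columns in a finite grid. The first turbine in each column of $R$ is a *leader*, and $Y$ is the set of the other turbines of $R$. Let $S$ be the set of cells strictly between $u^-$ and $u$ for some $u\in Y$, and let $\mathrm{runs}(S)$ count its maximal horizontal runs. Put
$$\epsilon=\frac1\lambda\ln\frac1{1-\alpha},\qquad \omega=\frac1\lambda\ln\frac1{1-\rho},\qquad W=|S|+\epsilon\,\mathrm{runs}(S).$$

**Proposition 1 (Area inequalities).** *Let $X$ be any layout, with incidence vector $x$.*

*(a) We have*
$$\sum_{u\in Y}\ln\frac{1-\rho+\rho d_{u^-}}{d_u}\le\lambda W .$$

*(b) Let $\alpha\le\gamma$, and let $A\le1$ and $B\ge0$ satisfy $\phi(\tau)\le A+B(\tau-\epsilon)$ for all $\tau\ge1$. Then all power variables $z_c\le x_cP(1-d_c)$ satisfy*
$$\sum_{c\in R}z_c\ \le\ A\sum_{c\in R}x_c+B\,m(n+\epsilon)+(1-A+B\omega)\,n .\tag{4}$$

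*Proof.* (a) Every cell of $S$ is downwind of a turbine, so its deficit is positive. Apply (3) at each $c\in S$ with mass one. Give weight $a$ to each lateral neighbor in $S$, weight zero to the other $\nu_c\in\{0,1,2\}$ lateral neighbors, and weight $f_0=K_0+\nu_ca$ to $c$.

The cost $f_0\ln(f_0/K_0)$ is convex in $\nu_c$, vanishes at $\nu_c=0$ and equals $\lambda\epsilon$ at $\nu_c=2$. It is therefore at most $\nu_c\lambda\epsilon/2$, and $\sum_c\nu_c=2\,\mathrm{runs}(S)$. Each $\ln d_c$ with $c\in S$ receives total weight one. Summation gives
$$\sum_{c\in S}(\ln d_c-\ln d_{c^+})\le\lambda W .$$
The left side telescopes to $\sum_{u\in Y}(\ln d_{(u^-)^+}-\ln d_u)$, and $d_{(u^-)^+}\ge1-\rho+\rho d_{u^-}$.

(b) Replacing $d_{u^-}$ by $d_u$ in (a) increases the sum by at most $\lambda\omega$ per column, again by telescoping. Hence $\sum_Y(\tau_u-1)\le W+n\omega$.

A row with $s$ cells of $S$ has at most $n+1-s$ runs. Since $\epsilon\le1$, a row with $k$ turbines contributes at most $n+\epsilon-(1-\epsilon)k$ to $W$. It follows that
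$$\sum_{u\in Y}(\tau_u-\epsilon)\le m(n+\epsilon)+n\omega .$$
Each $u\in Y$ produces at most $A+B(\tau_u-\epsilon)$. There are at most $n$ leaders, each producing at most $A+(1-A)$. Adding these bounds gives (4). ∎

A band inequality credits the effect of spreading along every column. In (a), spreading is credited only along the lateral boundary of $S$.

## 5 Spreading does not help

Proposition 1 still concedes $\epsilon$ cells to each turbine, because the cell behind a rotor does not read its lateral neighbors. Some hypothesis is needed to remove this concession. If we allowed $\alpha=1$, the layout $4\mathbb Z\times4\mathbb Z$ would cast all its wakes on cells with $t+j$ odd, and no turbine would lose any power.

For $\alpha\le1/2$ the minimum separation provides the remedy. Each turbine owns a $3\times3$ window, inside which we may choose the weights of Lemma 2 freely. We use them to route extra mass through the rotor.

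**Proposition 2 (Sharp area inequality).** *Let $\tau_0=\ln(27/4)/(2\lambda)$. Every separated layout on a periodic site satisfies*
$$\sum_{u\in X}\bigl[\tau_u+\alpha(\tau_u-\tau_0)\bigr]\ \le\ |\mathcal T| .\tag{5}$$

*Proof.* For $\alpha=0$ this follows from (2), so let $\alpha>0$ and $X\neq\emptyset$. All deficits are then positive. Indeed, a zero deficit forces zeros at its three upwind neighbors, and eventually on the whole torus, whereas the deficit behind a turbine is at least $1-\rho$.

We write one inequality per cell. Outside the windows we use (3) with $f=K$, which has mass one and cost zero. In the window of a turbine in row $t$ we use the following weights. For a side cell they are listed in the order (outer neighbor, the cell itself, central neighbor).

| row | central cell | mass | each side cell | mass |
|---|---|---|---|---|
| $t-1$ | $(2a,\ 1-a,\ 2a)$ | $1+3a$ | $(a,\ 1-3a,\ a/2)$ | $1-3a/2$ |
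| $t$ | $(0,\ 1+2a,\ 0)$ | $1+2a$ | $(a,\ 1-5a/2,\ a/2)$ | $1-a$ |
| $t+1$ | $(a/2,\ 1-a,\ a/2)$ | $1$ | $(a,\ 1-5a/2,\ 3a/2)$ | $1$ |

At the turbine itself we replace (3) by $1+2a$ times the inequality
$$\ln d_{u^+}\ge\ln d_u-\lambda+\lambda\tau_u ,$$
which follows from (1) and the definition of $\tau_u$.

*The logarithms cancel.* Every weight that crosses the side of a window equals $a$, in both directions, even if two windows touch. So a cell outside the windows receives total weight one on the right-hand sides. Inside a window, the central cell and each side cell receive respectively

- $1$ and $1$ in row $t-1$;
- $1+3a$ and $1-3a/2$ in row $t$;
- $1+2a$ and $1-a$ in row $t+1$.

In every case this equals the mass of the step directly upwind, which is the coefficient of the same logarithm on the left. The masses in each row of a window sum to three, so all masses sum to $|\mathcal T|$. Adding the inequalities leaves
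$$(1+\alpha)\lambda\sum_{u\in X}\tau_u\le\lambda|\mathcal T|+C\,|X|,$$
where $C$ is the total cost of the eight other steps of a window. It remains to show that $C\le a\ln(27/4)=\alpha\lambda\tau_0$.

*The cost.* Put $\eta(y)=y\ln y$, and write each cost as $\sum_if_i\ln(f_i/K_i)-\eta(\pi)$. The lateral weights contribute
$$a\bigl(4\ln2+3\ln\tfrac12+3\ln\tfrac32\bigr)=a\ln\tfrac{27}4 .$$
The remaining terms sum to
$$H(a)=4\eta(1-\tfrac52a)+2\eta(1-3a)-\eta(1+3a)-2\eta(1-\tfrac32a)-(8-18a)\ln(1-2a).$$
For $a<1/3$, expansion gives $H(a)=\sum_{i\ge2}h_ia^i/(i(i-1))$, where
$$h_i=4(\tfrac52)^i+2\cdot3^i-(-3)^i-2(\tfrac32)^i-(i+8)2^i .$$
We have $h_3=48.75$. For $i\ge4$,
$$h_i/2^i\ge4(\tfrac54)^i+(\tfrac32)^i-2(\tfrac34)^i-i-8,$$
and the right side is positive at $i=4$ and increasing. Thus $H(a)/a^2$ is increasing. Since
$$H(\tfrac14)=\tfrac32\ln\tfrac38+\tfrac52\ln2-\tfrac74\ln\tfrac74-\tfrac54\ln\tfrac58=-0.130\ldots,$$
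we conclude that $H(a)<0$ for $0<a\le1/4$. ∎

**Corollary 1 (Densest packing and power limit).** *Let $\gamma\ge0.101$, and let $X$ be a separated layout on a periodic site.*

*(a) We have $\sum_u\tau_u\le|\mathcal T|$. Hence, for every power curve and every axial rose, the power per cell is at most $\sup_{\tau\ge1}\phi(\tau)/\tau$.*

*(b) If every turbine sees a speed of at least $v(L)$, with $L\ge9$, then*
$$\frac{|X|}{|\mathcal T|}\le\frac1{L+\alpha(L-\tau_0)}\le\frac1L .$$
*For $\alpha>0$ the density $1/L$ is never attained. For $\alpha=0$ it is attained by the skew lattices, whenever the integer $L$ divides both sides of the torus.*

*Proof.* The hypothesis on $\gamma$ gives $\tau_0<9$, and separation gives $|X|\le|\mathcal T|/9$. So (5) yields $(1+\alpha)\sum_u\tau_u\le(1+\alpha)|\mathcal T|$, which proves (a). Part (b) is (5) with $\tau_u\ge L$, together with the definition of $v(L)$. ∎

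The five calibrations have $\gamma\ge0.117$ and $\alpha\le0.114$, so the corollary covers them all.

## 6 Optimal lattices under weak spreading

Without spreading, the columns of a layout can be shifted along the wind independently, at no change in power. Spreading breaks this tie. One might expect it to favor an offset of half a period between adjacent columns. In the range below it selects the smallest offset that separation permits.

**Proposition 3 (Optimal layouts).** *Let $P(w)=w^3$, and let the integer $L\ge9$ satisfy $L\phi'(L)\le\phi(L)$ and $\lambda L\le3.8$. There is $\alpha_0>0$, depending only on $\gamma$, $\rho$ and $L$, with the following property. Take any $0<\alpha\le\alpha_0$, any torus whose sides are multiples of $L$, and any rose of north and south winds. Then the optimal separated layouts with at most $|\mathcal T|/L$ turbines are exactly the skew lattices of period $L$.*

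*Proof.* By reflection it suffices to treat the north wind. Let $\Lambda$ be a skew lattice and $X$ a competitor, both viewed as periodic subsets of $\mathbb Z^2$. Distances are in the maximum norm. All constants depend only on $\gamma$, $\rho$ and $L$.

*Step 1: a local expansion.* For small $\alpha$ we have $\rho\le qK_0$, so (1) is affine. Fix $\alpha_1>0$ with $q_1=q(1+2\alpha_1)<1$. For every subset of $\mathbb Z^2$ and every complex $|\alpha|\le\alpha_1$, the affine recursion is a contraction with factor $q_1$. Its bounded solution is analytic in $\alpha$ and uniformly bounded. The value at $c$ changes by $O(q_1^s)$ if the layout is changed only at distance more than $s$ from $c$.

Let $I_c$ be the vertical segment of $L$ cells starting at $c$, and write
$$\frac1L\sum_{u\in X\cap I_c}(1-d_u)^3=e^0_c+\alpha e^1_c+\alpha^2e^2_c(\alpha).$$
By Cauchy's estimates, for $|\alpha|\le\alpha_1/2$ each $e_c^i$ is uniformly bounded and has the same $O(q_1^s)$ dependence on distant turbines. Summing over the torus gives $E=E^0+\alpha E^1+\alpha^2E^2$. On skew lattices, $e^i_c$ depends neither on $c$ nor on the lattice, by translation and reflection.

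We will use that $\sum_cq_1^{\mathrm{dist}(c,D)}=O(|D|)$ for every $D\subseteq\mathcal T$.

*Step 2: order zero.* Call $c$ *bad* if $|X\cap I_c|\ne1$, and let $D_1$ be the set of cells within distance $2L$ of a bad cell. We claim that
$$E^0(\Lambda)-E^0(X)\ge c_1|D_1|\tag{6}$$
for some $c_1>0$. In this step the $\tau_u$ are computed at $\alpha=0$.

Let $A+B\tau$ be the tangent to $\phi$ at $L$, so that $A\ge0$ and $B>0$. By Lemma 1, the slack $\sigma(\tau)=A+B\tau-\phi(\tau)$ is positive except at $L$. Let $n_0$ be the number of empty columns. By (2), $\sum_u\tau_u=|\mathcal T|-mn_0$. Together with $|X|\le|\mathcal T|/L$, this gives
$$E^0(\Lambda)-E^0(X)\ge Bmn_0+\sum_{u\in X}\sigma(\tau_u).$$

By (2) and the integrality of $g_u$, there is $\delta>0$ such that $g_u=L$ whenever both $\tau_u$ and $\tau_{u^-}$ are within $\delta$ of $L$. For $|\tau-L|\ge\delta$, the ratio $\sigma(\tau)/\tau$ is bounded away from zero, since it tends to $B$. Also $g_u\le\tau_u+\omega$ by (2). It follows that
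$$g_u=O\bigl(\sigma(\tau_u)+\sigma(\tau_{u^-})\bigr)\quad\text{whenever } g_u\ne L .$$

The segment of a bad cell lies in an empty column, lies inside a gap longer than $L$, or contains a gap shorter than $L$. So there are at most $mn_0+L\sum_{g_u\ne L}g_u$ bad cells, which proves (6).

*Step 3: order one, for periodic columns.* Consider a layout of $\mathbb Z^2$ in which column $j$ has its turbines in the rows $t\equiv b_j \pmod L$. Take a column with $b_j=0$, whose neighbors have phases $r_-,r_+\in\{1,\dots,L-1\}$.

At $\alpha=0$, its deficit in row $i\in\{1,\dots,L\}$ is $d_i=d_1q^{i-1}$, where $d_1=1-\rho\,v(L)$. In the same row, a neighbor of phase $r$ has deficit $d_iq^{L-r}$ if $i\le r$, and $d_iq^{-r}$ if $i>r$. Denote these neighboring deficits by $d_i^\pm$, and derivatives at $\alpha=0$ by a dot. Then (1) gives
$$\dot d_1=\rho\,\dot d_L,\qquad \dot d_{i+1}=q\,\dot d_i+\tfrac q2\,(d_i^-+d_i^+-2d_i)\quad(1\le i<L).$$
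Solving,
$$(1-\rho q^{L-1})\,\dot d_L=\tfrac12d_L\,[G(r_-)+G(r_+)],$$
where
$$G(r)=r(q^{L-r}-1)+(L-1-r)(q^{-r}-1).$$
Hence $e^1_c=-\kappa[G(r_-)+G(r_+)]$ in this column, for a constant $\kappa>0$.

Two adjacent columns with offset $r$ thus contribute $-\kappa F(r)$ per row, where $F(r)=G(r)+G(L-r)$. With $h=L/2$,
$$F(h\pm y)=(4h\cosh\lambda h-2e^{\lambda h})\cosh\lambda y-4y\sinh\lambda h\,\sinh\lambda y-4h+2 .$$
For $y>0$ we have $\lambda y\cosh\lambda y\ge\sinh\lambda y$, so the derivative in $y$ is less than
$$4\sinh\lambda y\,(\lambda h\cosh\lambda h-2\sinh\lambda h).$$
This is at most zero, because $\lambda h\le1.9$ and $\xi\le2\tanh\xi$ on $[0,1.9]$. Therefore $F$ attains its minimum over $\{3,\dots,L-3\}$ exactly at $3$ and $L-3$.

*Step 4: order one, for $X$.* In a box without bad cells, each column of $X$ is $L$-periodic with one turbine per period. For $c\notin D_1$, let $r(c)$ be the local phase of the column of $c+1$ minus that of the column of $c$, modulo $L$. Separation gives $3\le r(c)\le L-3$. On $D_1$ put $r(c)=3$. By Steps 1 and 3,
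$$e^1_c(X)=-\kappa\bigl[G(r(c))+G(L-r(c-1))\bigr]+O\bigl(q_1^{\mathrm{dist}(c,D_1)}\bigr).$$
Summing gives $E^1(X)=-\kappa\sum_cF(r(c))+O(|D_1|)$. Let $D_2$ be the set of cells with $r(c)\notin\{3,L-3\}$. Then, for some $c_2>0$,
$$E^1(\Lambda)-E^1(X)\ge c_2|D_2|-O(|D_1|).\tag{7}$$

*Step 5: the remainder.* In a box that avoids $D_1\cup D_2$, the columns are periodic and all offsets are $\pm3$. Two consecutive offsets of opposite sign would put two turbines in one row at distance two. So the sign is constant, and $X$ agrees with a skew lattice in the box. Step 1 now gives
$$|E^2(X)-E^2(\Lambda)|=O(|D_1|+|D_2|).$$
Combining this with (6) and (7),
$$E(\Lambda)-E(X)\ge(c_1-O(\alpha))\,|D_1|+\alpha\,(c_2-O(\alpha))\,|D_2| .$$
For small $\alpha>0$ the right side is positive unless $D_1=D_2=\emptyset$. In that case $X$ is a skew lattice. ∎

Note that optimality is exact, and that $\alpha_0$ does not shrink as the farm grows. The conclusion also holds with a cut-in speed below $v(L)$, which for small $\alpha$ leaves the power of the lattices unchanged and can only lower that of other layouts. We have not computed $\alpha_0$, and we do not claim that it exceeds the calibrated spreading coefficient.

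## 7 Bounds for the calibrated model

**Setup.** We use the values of Fischetti and Fischetti (2026a):
$$\alpha=0.05324,\qquad\gamma=0.11859,\qquad\rho=0.293 .$$
The four axial directions are equally likely. The power curve is $w^3$ above the cut-in $w=0.3$ and zero below. One unit of power is 2715.5 kW, and a cell has side 112 m. To the digits shown,
$$\lambda=0.126232,\qquad\epsilon=0.4334,\qquad\omega=2.747,\qquad\tau_0=7.564 .$$
Upper bounds are computed with the pure cubic, which dominates the true curve. Since $14\phi'(14)<0.60<\phi(14)$, the conditions on $L$ in Proposition 3 hold for $14\le L\le30$. All numbers below come from direct arithmetic.

### 7.1 The power density of a large farm

Let $\mathrm{OPT}_n$ be the largest expected power of a separated layout on the $n\times n$ grid, with no cap on the number of turbines.

**Proposition 4 (Power density).** *We have*
$$0.04112\,n^2-O(n)\ \le\ \mathrm{OPT}_n\ \le\ 0.04366\,n^2+O(n).$$

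*Proof.* The tangent to $\phi$ at the deficit $0.162$ has $\tau=13.187$, value $0.58848$ and slope $0.045974$. By Lemma 1, after rounding upward,
$$\phi(\tau)\le0.04598\,\tau-0.0177\qquad(\tau\ge1).\tag{8}$$
On a torus, (5) and (8) give
$$E(X)\le\frac{0.04598\,(|\mathcal T|+\alpha\tau_0|X|)}{1+\alpha}-0.0177\,|X|\le0.04366\,|\mathcal T| .$$
A separated layout of the grid remains separated on the torus of side $n+2$. By contraction, the two fields differ by at most $q^s$ at distance $s$ from the border of the grid. The two cubic powers therefore differ by $O(n)$, which proves the upper bound.

For the lower bound, restrict the lattice $t\equiv3j \pmod{13}$ to the grid. It can also be written $j\equiv-4t$. Up to reflection, adjacent lines along the wind are thus offset by $r=3$ in two directions and by $r=4$ in the other two. The table lists $10^4\,\bar d_i$.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
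|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $r=3$ | 7614 | 6515 | 5583 | 4792 | 4257 | 3775 | 3343 | 2957 | 2616 | 2318 | 2057 | 1965 | 1855 |
| $r=4$ | 7631 | 6519 | 5578 | 4780 | 4102 | 3663 | 3264 | 2906 | 2586 | 2300 | 2185 | 2053 | 1913 |

With indices modulo 13, both rows satisfy
$$\bar d_1\ge0.707+0.293\,\bar d_{13},\qquad \bar d_{i+1}\ge0.83449\,\bar d_i+0.02347\,(\bar d_{i-r}+\bar d_{i+r})\quad(1\le i\le12).$$
The last two coefficients exceed $qK_0$ and $qa$, and $\rho\le qK_0$. Induction on the rows in (1) gives $d_{(t,j)}\le\bar d_{t-rj}$. Each of the $n^2/13-O(n)$ turbines therefore has expected power at least
$$\tfrac12(0.8145^3+0.8087^3)>13\cdot0.04112 .\qquad∎$$

The two constants differ by less than 6.2%, and correspond to 8.90 and 9.45 W/m². Without spreading, the skew lattice of period 14 would yield $\phi(14)/14=0.0446$ per cell in all four directions. The calibrated spreading therefore lowers the best power density by at least 2%.

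### 7.2 A published instance

For the $40\times40$ grid with at most 100 turbines, the supplement of Fischetti and Fischetti (2026a) reports a layout of 202 314 kW. Its dual bound after one hour of branch-and-check is 257 793 kW.

**Proposition 5 (The $40\times40$ instance).** *No feasible layout of this instance produces more than 253 000 kW.*

*Proof.* Fix a direction and apply Proposition 1(a) to the whole grid. The first and last rows contain no cell of $S$. Three consecutive columns hold at most one turbine in the first three rows, and at most two in the first six.

Each of rows 2–4 thus has at most 14 cells of $S$, and contributes at most $14+14\epsilon$ to $W$. Each of rows 5–7 has $s\le27$ cells of $S$, and contributes at most $s+\epsilon(41-s)\le27+14\epsilon$. The same holds at the downwind end. Hence
$$W\le6(14+14\epsilon)+6(27+14\epsilon)+26(40+\epsilon)<1370.1 .$$

Let $B=3\cdot0.04\cdot0.96^2=0.110592$. The derivative of $(1-d)^3+B\ln d$ has the sign of $B-3d(1-d)^2$. Its maximum on $(0,1]$ is thus at $0.04$ or at $1$, and comparison shows it is at $0.04$. This gives
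$$(1-d)^3\le0.5672+B\ln\frac{1-\rho}d .$$
There are at most 40 leaders and at most 100 turbines, so
$$E(X)\le40+60\cdot0.5672+B\lambda W<93.16 .$$
This is less than 253 000 kW. ∎

The certified gap falls from 27.4% to 25.1%. The gain is modest because the boundary dominates at this size: forty turbines are credited with undisturbed wind. For the same reason, we claim no improvement on the sparse instances with $n+2$ turbines.

### 7.3 Against bands and tiles

Both earlier relaxations have variables $x_c\in[0,1]$ and, for each direction, $0\le z_c\le x_c$. They impose the cardinality cap and $\sum_{c\in Q}x_c\le1$ on every $3\times3$ window $Q$.

The *band relaxation* considers each strip $R$ of width one or two along the wind. It bounds $\sum_Rz_c$ by the upper concave envelope of $\Psi_R$, evaluated at $\sum_Rx_c$. Here $\Psi_R(k)$ is the best value of a separated chain of $k$ turbines in $R$, each charged only the smallest single-turbine deficit at its offset from its predecessor.

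The *tile relaxation* of width $b$ considers strips $R$ of $b$ rows or columns. For each it requires a random feasible layout $T\subseteq R$ with $\Pr(c\in T)=x_c$. It bounds $z_c$ by the expected power produced at $c$ when only $T$ is installed.

**Proposition 6 (Gaps of the strip relaxations).**

*(a) For the calibrated model with no cap and $n=9p$, $p\ge2$, the band relaxation has value at least $0.06266\,n^2+0.436\,n$.*

*(b) Fix $b\ge3$, $\rho<1$ and $P(w)=w^3$. There are parameters $\alpha,\gamma$ and capped square instances on which the tile relaxation exceeds the bound derived from (5) by an arbitrarily large factor.*

*Proof.* Write $K^{*k}$ for the $k$-fold convolution of $K$. A single turbine causes a deficit of at most $(1-\rho)q^{g-1}K^{*(g-1)}(i)$ at $g$ rows downwind and $i$ columns aside.

(a) This deficit is below $0.1737$ at $(g,i)=(9,0)$ and below $0.03$ at $(3,1)$. A straight chain with gaps of nine gives $\Psi_R(p)\ge\psi:=1+0.564(p-1)$ for width one. A zigzag with gaps of three gives $\Psi_R(2p)\ge1+0.91(2p-1)\ge2\psi$ for width two. So the point $x_c=1/9$, $z_c=\psi/n$ is feasible, and its value is $n\psi$.

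(b) For a large integer $J$, take $\alpha=1/J$, $\gamma=J^{-5}$ and $M=J^4$. Let $n$ be a large multiple of $bM$, with cap $N=n^2/(bM)$. In a vertical strip use the layout $t\equiv Mj+\xi \pmod{bM}$ with $\xi$ uniform, and in a horizontal strip use its transpose. All marginals equal $1/(bM)$.

Under a wind across the strip, no turbine reaches another, because $M>b$. Under a wind along the strip, the turbines are $M$ rows apart. By (1), each adds at most $1-\rho$ to the free propagation, since $\rho\le qK_0$. The Fourier transform of $K$ lies in $[0,e^{-2\alpha\theta^2/\pi^2}]$ for $|\theta|\le\pi$, so $K^{*k}(i)=O((\alpha k)^{-1/2})$. Every turbine therefore has deficit at most
$$\sum_{i\ge1}q^{iM-1}\,O\bigl((\alpha iM)^{-1/2}\bigr)=O\Bigl(\frac1{M\sqrt{\alpha\gamma}}\Bigr)=O(1/J).$$
The tile relaxation thus has value at least $(1-O(1/J))N$.

On the other hand, $\phi(\tau)\le v(\tau)\le\lambda\tau/(1-\rho)$ and $\lambda\tau_0<1$. So (5), transferred to the grid as in Proposition 4, bounds the power by
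$$\frac{\lambda n^2+\alpha N}{1-\rho}+O_J(n),$$
which is $O(N/J)$ for large $n$. ∎

By Propositions 4 and 6(a), the band bound exceeds the optimum by at least 43% on large uncapped grids. Inequality (4) improves on it at finite sizes too. By (8) we may take $A=0.00223$ and $B=0.04598$. For $n=9p$ the windows give $\sum_cx_c\le n^2/9$, so (4) yields the bound $0.04623\,n^2+1.15\,n$. This is below the band bound for every such $n\ge45$.

Part (b) shows that no fixed tile width implies the area inequality. It does not rank the two bounds at the calibrated parameters.

## 8 Conclusions

In a large EndoWake farm, turbines that see the speed $v(L)$ need at least $L$ cells each, and wake spreading only increases this requirement. The underlying inequality does not involve the power curve. It yields closed-form cuts and determines the calibrated power density within 6.2%. Its equality case leads to the exact optimal layouts under weak spreading.

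Three questions remain open. The first is whether the skew lattices stay optimal up to the calibrated spreading coefficient. The second is which layouts are optimal under the uniform four-sector rose, where rows and columns compete for the smallest offset. The third is whether the reweighting of Section 5 extends to oblique winds, and to finer grids on which a rotor covers several cells.
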